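# Limits of Weight-Robust Clustering Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-linkage finds well-separated clusters however the points are weighted. Ackerman, Ben-David, Brânzei and Loker proved a similar guarantee for the ratio-cut objective, but under the additional condition that all between-cluster similarities are equal. We ask how much a different objective could improve on this. We allow the cost of a clustering to be an *arbitrary* function of the cluster weights and of finitely many kernel sums within and between clusters.

For two clusters of at least four points each, no scale-invariant objective based on sums of dissimilarities improves on ratio-cut, even on a single perfectly clustered data set. For any number of clusters, no objective based on finitely many analytic kernels withstands all weights, however well separated the clusters are. Finally, we find the trade-off for polynomial kernels of degree $m$. When clusters are separated by a large factor $\gamma$, the best objective tolerates an imbalance of $\gamma^{\Theta(m\gamma)}$. On $n$ points, separation of order $\log n/\log\log n$ is therefore necessary and sufficient for every fixed degree, whereas $k$-means needs order $\sqrt n$.

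## 1 Introduction

A user looking for a rare but distinct group needs a clustering method that will not give up that group in order to subdivide a heavy one. Ackerman, Ben-David, Brânzei and Loker [1] made this concern precise by classifying algorithms according to their response to point weights. The $k$-means and min-sum objectives can be driven away from any clustering by reweighting. Average-linkage keeps well-separated clusters under all weights, and takes weights into account otherwise.

Only one objective function in their classification shares this intermediate behaviour. Ratio-cut recovers a clustering under all weights if the clustering is *perfect* and *separation-uniform* [1, Theorem 4.1]. The second condition requires all between-cluster similarities to be equal, so an arbitrarily small perturbation destroys it. Yet ratio-cut and average-linkage consult the same kind of information: weights of clusters, and sums over pairs of points. One might expect that a better formula in these quantities would do as well as average-linkage.

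We show that there is no such formula, and we determine how close one can come. We study *summary objectives*, which depend only on the cluster weights and on finitely many pairwise sums. Our lower bounds do not assume that the objective is continuous, monotone or computable. There are three results.

1. **Separation-uniformity is necessary.** Take a perfect 2-clustering with at least four points in each cluster. Some objective based on sums of dissimilarities recovers it under all weights and scales if and only if it is separation-uniform (Theorem 4.1). This holds even for objectives designed for that one data set.

2. **Additional analytic kernels do not remove the obstacle.** For any finite family of analytic kernels, every summary objective misses some clustering of Euclidean data that is separated by any prescribed factor (Theorem 5.1).

3. **The imbalance that can be tolerated is $\gamma^{\Theta(m\gamma)}$.** Every objective of degree $m$ misses a $\gamma$-separated clustering with integer weights of total $\gamma^{O(m\gamma)}+k$ (Theorem 5.2). For large $\gamma$, an explicit objective of degree $m$ recovers every $\gamma$-separated clustering of metric data with imbalance up to $\gamma^{\Omega(m\gamma)}$, for all $k$ (Theorem 6.2).

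The last result shows that the classical objectives are far from the limit. With two clusters separated by a factor of 20, $k$-means can fail at imbalance 1601. Maximizing the product of the two cluster weights and the eleventh power of the average between-cluster distance succeeds up to imbalance $10^9$.

### 1.1 Related Work

Invariance under duplication of points was proposed by Fisher and Van Ness [5]. The weighted framework used here is that of [1], which also contains the sufficiency half of Theorem 4.1. Kleinberg's impossibility theorem [7] concerns axioms that do not involve weights.

Failures on well-separated or unbalanced data are known for particular methods, including $k$-means [8], Ward's method [3] and graph cuts [2, 11]. The closest quantitative work that we know of is by Li and Cao [10]. For two clusters with imbalance $W$, they obtain tight separation thresholds of order $\sqrt W$ for $k$-means and $W$ for $k$-medoids. These papers analyse given objectives. Our lower bounds cover every function of the summary, and our upper bound is exponentially smaller than these thresholds.

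In community detection, the corresponding phenomenon is the resolution limit [6]. Traag, Van Dooren and Nesterov [13] studied which Potts-model objectives avoid it. Lancichinetti and Fortunato [9] conjectured that erroneous merging and splitting is inevitable for global optimization when cluster sizes vary widely. Our lower bounds prove a statement of this kind for weighted metric data. They do not address unweighted graphs.

We use two familiar tools. Adjusting nodes to match prescribed moments is standard in equal-weight quadrature (see [12]). Charging each pair for its distance minus a threshold is the idea behind correlation clustering [4] and the constant Potts model [13]. Our task in Section 6 is to extract a suitable threshold from the summary of the clustering being evaluated.

## 2 Preliminaries

A *data set* $(w[X],d)$ consists of a finite set $X$, positive weights $w(x)$, and a symmetric dissimilarity $d\ge0$ that vanishes exactly on the diagonal. It is *metric* if $d$ satisfies the triangle inequality. We write $w(P)=\sum_{x\in P}w(x)$. Averages over $P\times Q$ are weighted by $w(x)w(y)$, and include the pairs $x=y$ when $P=Q$.

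A *$k$-clustering* $C=\{C_1,\dots,C_k\}$ is a partition of $X$ into $k$ non-empty sets, where $1<k<|X|$. Its *imbalance* is $w(X)/\min_i w(C_i)$. Integer weights of total $n$ represent $n$ points counted with multiplicity, and in that case the imbalance is at most $n$.

**Definition 1 (Separation).** A clustering is

- *perfect* if every between-cluster dissimilarity exceeds every within-cluster dissimilarity;
- *$\gamma$-separated* if every between-cluster dissimilarity is at least $\gamma$ times every within-cluster dissimilarity;
- *separation-uniform* if all between-cluster dissimilarities are equal.

An *objective* assigns a real cost to each clustering of each data set. It *recovers* a $k$-clustering if every other $k$-clustering of the same data set has strictly greater cost.

## 3 Summary Objectives

Fix functions $\varphi_1,\dots,\varphi_m:[0,\infty)\to\mathbb R$, called *kernels*.

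**Definition 2 (Summary Objective).** The *summary* of an ordered partition $(P_1,P_2,\dots)$ consists of the weights $w(P_i)$ and the sums
$$\sum_{x\in P_i,\ y\in P_j}w(x)w(y)\,\varphi_r(d(x,y))\qquad\text{for all } i,j,r.$$
An objective is a *summary objective* if any two clusterings, of the same or different data sets, have equal cost whenever they can be ordered to have equal summaries. It has *degree $m$* if the kernels are $z,z^2,\dots,z^m$.

Min-sum has degree one, and $k$-means has degree two. For a fixed similarity function of the distance, ratio-cut, normalized cut, conductance, modularity and kernel $k$-means are all summary objectives. Min-diameter and $k$-medoids use information outside the summary.

The summary of a partition determines the summary of every partition obtained by merging its parts. Our lower bounds rest on the following observation.

**Lemma 1.** *Consider a cyclic sequence of data sets, each with a target $k$-clustering and a different rival $k$-clustering. If each rival has the same summary as the next target, then no summary objective recovers all the targets.*

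*Proof.* Otherwise the costs of the targets would increase strictly around the cycle. ∎

Table 1 places the quantitative results in context.

| Method | Separation needed at imbalance $W$ |
|---|---|
| $k$-medoids, two clusters [10] | $\Theta(W)$ |
| $k$-means, two clusters [10] | $\Theta(\sqrt W)$ |
| Best objective of any fixed degree (Corollary 1) | $\Theta(\log W/\log\log W)$ |
| Any summary objective with fixed analytic kernels (Theorem 5.1) | Unbounded as $W\to\infty$ |
| Average-linkage [1] | Any factor greater than 1 |

*Table 1: Separation required to recover clusters of unequal weight in metric data.*

## 4 Ratio-Cut Clustering

For two clusters and similarity $D-d(x,y)$, where $D$ is a large constant, the ratio-cut cost equals $\frac12w(X)(D-\delta)$. Here $\delta$ is the average between-cluster dissimilarity. Ratio-cut is thus equivalent to the degree-one objective $-\delta$. We show that on perfect 2-clusterings with at least four points per cluster, no scale-invariant objective of degree one is more robust.

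The proof builds a cycle in which one cluster becomes lighter at every step. Non-uniformity lets its distance from the other cluster drift by a prescribed amount. In the last step, splitting the heavy cluster returns us to the first summary.

**Lemma 2.** *Let $C=\{A,B\}$ be a clustering of $(X,d)$ that is not separation-uniform, with $|A|,|B|\ge4$. For every objective of degree one, there are weights $w$ and a scale $\lambda>0$ such that $C$ is not recovered on $(w[X],\lambda d)$.*

*Proof.* After exchanging $A$ and $B$ if necessary, there is a point $a\in A$ such that $h=d(a,\cdot)$ is not constant on $B$. Choose four distinct points of $B$ forming ordered pairs $U=(b_1,b_2)$ and $V=(b_3,b_4)$, with $h(b_1)<h(b_2)$ and $h(b_3)\ge h(b_4)$. Choose $a'\in A\setminus\{a\}$ and an ordered pair $Z$ of two further points of $A$.

**Step 1: Balancing the drift.** For $Y=(z,z')\in\{U,V,Z\}$, let
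$$h_Y(r)=(1-r)h(z)+rh(z'),\qquad y_Y(r)=\frac{2r(1-r)\,d(z,z')}{h_Y(r)}.$$
If weight is split over $Y$ in the proportion $(1-r):r$, then $h_Y$ is the average dissimilarity to $a$, and $y_Yh_Y$ is the average dissimilarity within $Y$.

We have $y_Y(0)=0$ and $y_Y'(0)>0$. So on a common interval $[0,y_0)$ the three functions have smooth inverses $r_Y$, with positive derivatives and values in $[0,1)$. Put $\ell_Y(y)=\ln h_Y(r_Y(y))$ and $g=\ell_V-\ell_U$. The choice of $U$ and $V$ gives $g'<0$.

Let $T=2J$, where $J\ge2$, and read indices $t\in\{1,\dots,T\}$ cyclically. Set $O_t=U$ for $t\le J$ and $O_t=V$ for $t>J$. Set $I_1=Z$, and for $t<T$ let $I_{t+1}$ be the member of $\{U,V\}$ other than $O_t$. For $y_1,\dots,y_T\in(0,y_0)$,
$$\sum_{t=1}^T\big(\ell_{I_t}(y_t)-\ell_{O_t}(y_t)\big)=\ell_Z(y_1)-\ell_U(y_1)+\sum_{t=2}^{J}g(y_t)-\sum_{t=J+2}^{2J}g(y_t).\tag{1}$$
Take $y_2=\dots=y_J=y$, and let all other $y_t$ equal $y_0/2$. Then (1) is a constant plus $(J-1)(g(y)-g(y_0/2))$. Fix $J$ large and choose $y$ so that (1) vanishes. The partial derivative of (1) in $y_2$ is non-zero.

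**Step 2: The weights.** For small $\eta>0$, let $q_t=\eta^t$ for $1\le t\le T$, with $q_{T+1}=q_1$. Given $r_t,r'_t\in(0,1)$ and $\kappa_t>0$, define $w_t$ as follows.

- The pair $I_{t+1}$ has total weight $q_{t+1}$, split in the proportion $(1-r'_t):r'_t$.
- The point $a'$ has weight $\eta\kappa_t$.
- Each point outside $O_t\cup I_{t+1}\cup\{a,a'\}$ has weight $\eta^{T+1}$.
- The pair $O_t$ has the total weight that makes $w_t(B)=q_t$, split in the proportion $(1-r_t):r_t$.
- The point $a$ has the weight that makes $w_t(X)=1$.

The target is $C$, and the rival is $\{X\setminus I_{t+1},I_{t+1}\}$. Under $w_t$, let $\beta_t$ be the average dissimilarity within $B$, and let $\delta_t$ be the average between $B$ and its complement. Define $\beta'_t$ and $\delta'_t$ in the same way for $I_{t+1}$. Let $\Sigma_t=\eta^{-1}\sum_{x,x'\in X}w_t(x)w_t(x')d(x,x')$.

These are rational functions of the parameters, and they extend smoothly to $\eta=0$. In that limit the normalized weight on $B$ is carried by $O_t$, and the normalized weight on either complement is carried by $a$. Hence, at $\eta=0$,
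$$\delta_t=h_{O_t}(r_t),\qquad \frac{\beta_t}{\delta_t}=y_{O_t}(r_t),\qquad \delta'_t=h_{I_{t+1}}(r'_t),\qquad \frac{\beta'_t}{\delta'_t}=y_{I_{t+1}}(r'_t).$$
Also, at $\eta=0$, $\Sigma_t$ equals $2\kappa_th(a')$ plus a term that does not involve any of the $\kappa$'s.

**Step 3: Closing the cycle.** Define scales by $\lambda_1=1$ and $\lambda_{t+1}=\lambda_t\delta'_t/\delta_{t+1}$ for $t<T$. For a constant $\Lambda$, consider the equations
$$\text{(i) }\ \frac{\beta_t}{\delta_t}=y_t,\quad \frac{\beta'_t}{\delta'_t}=y_{t+1};\qquad\text{(ii) }\ \sum_t\ln\frac{\delta'_t}{\delta_t}=0;\qquad\text{(iii) }\ \lambda_t\Sigma_t=\Lambda.$$
These are $3T+1$ equations in the $3T+1$ unknowns $r_t,r'_t,\kappa_t$ and $y_2$.

At $\eta=0$, Step 1 solves (i) and (ii). For large $\Lambda$, (iii) then has a solution with every $\kappa_t>0$. The Jacobian at this solution is invertible, as the unknowns can be eliminated in turn. Each equation in (i) has non-zero derivative in its own $r_t$ or $r'_t$. After these are eliminated, the left side of (ii) becomes (1), which has non-zero derivative in $y_2$. Finally, $\kappa_t$ appears only in its own equation in (iii), with a non-zero coefficient. The implicit function theorem gives a solution for small $\eta>0$, and all its weights are positive.

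By (ii), the identity $\lambda_t\delta'_t=\lambda_{t+1}\delta_{t+1}$ also holds for $t=T$. Compare the rival on $(w_t[X],\lambda_td)$ with the target on $(w_{t+1}[X],\lambda_{t+1}d)$. They have the same cluster weights and the same between-cluster average. By (i), they have the same average within the light cluster. By (iii), they have the same sum over all pairs, and hence the same sum within the heavy cluster. Lemma 1 applies. ∎

**Theorem 4.1.** *Let $C$ be a perfect 2-clustering of $(X,d)$ with at least four points in each cluster. Some objective of degree one recovers $C$ on $(w[X],\lambda d)$ for all $w$ and all $\lambda>0$ if and only if $C$ is separation-uniform. In that case ratio-cut does so.*

*Proof.* Necessity is Lemma 2. Sufficiency is due to [1], and for two clusters the argument is short. Every pair separated by $C$ has the largest dissimilarity in the data, while any other 2-clustering separates some pair with a smaller one. So $C$ uniquely maximizes the between-cluster average. ∎

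Applying the theorem to $d^p$ covers any single kernel $z^p$ with $p>0$. Some condition on the cluster sizes is needed. On four points split into two pairs, the product of the two within-cluster sums ranks the three possible splits independently of the weights.

## 5 Lower Bounds for Several Kernels

We now allow any number of kernels and clusters. Fix $m\ge1$, $k\ge2$ and $\gamma\ge2$.

### 5.1 A Cycle of Data Sets

We place groups of points along a line, with rapidly decreasing weights. A run of consecutive groups then has nearly the same summary as its first group alone. This lets us imitate a cut through the chain by a well-separated clustering.

Let
$$\rho_t=\Big(1+\frac1{4\gamma}\Big)^t,\qquad x_t=12\gamma(\rho_t-1),$$
so that $x_{t+1}=x_t+3\rho_t$. Let $s$ be the least index with $\rho_s\ge2$, and let $T$ be the least index with $\rho_T\ge13\gamma$. Then $1\le s<T=O(\gamma\log\gamma)$, and $x_t\ge6\gamma\rho_t$ for $t\ge s$.

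Group $t$, for $0\le t\le T$, is assigned the interval $[x_t,x_t+\rho_t]$. There are also $k-2$ *remote* groups, assigned the intervals $[jx_T,jx_T+1]$ for $2\le j\le k-1$. A data set made of some of these groups *follows the layout* if:

- distances within a group are at most twice the length of its interval;
- distances between two groups lie between the least and greatest distances between points of their intervals.

Consider a *master* data set that follows the layout and contains all of $G_0,\dots,G_T$ and the remote groups. For $1\le i<j\le T$, let $\mathcal P_{i,j}$ be its partition into
$$G_0\cup\dots\cup G_{i-1},\qquad G_i\cup\dots\cup G_{j-1},\qquad G_j\cup\dots\cup G_T,$$
and the individual remote groups.

**Definition 3 (Imitation).** An *imitation* of $\mathcal P_{i,j}$ is a data set that follows the layout, consists only of groups $0,i,j$ and the remote groups, and whose partition into groups has the same summary as $\mathcal P_{i,j}$.

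**Lemma 3.** *Suppose that every $\mathcal P_{i,j}$ has an imitation. Then every summary objective fails to recover a $\gamma$-separated $k$-clustering of one of these imitations.*

*Proof.* Each remote group forms its own cluster throughout. Its distance to any other group is at least $x_T-\rho_T\ge5\gamma\rho_T$. Let $C^t$ be the clustering of the master that cuts the chain just before $G_t$.

For $s\le t<T$, take the imitation of $\mathcal P_{t,t+1}$. Its target joins groups $t$ and $t+1$, and its rival joins groups $0$ and $t$. These have the summaries of $C^t$ and $C^{t+1}$, respectively. In the target, within-cluster distances are at most $5\rho_t$. Between-cluster distances are at least $5\gamma\rho_t$, since $x_t-1\ge5\gamma\rho_t$.

Finally, take the imitation of $\mathcal P_{s,T}$. Its target joins groups $0$ and $s$, and its rival joins groups $s$ and $T$. These have the summaries of $C^T$ and $C^s$. Since $x_s+\rho_s\le12\gamma+9\le2\rho_T$, within-cluster distances in the target are at most $2\rho_T$. Between-cluster distances are at least $x_T-2\rho_T\ge2\gamma\rho_T$.

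Thus all targets are $\gamma$-separated, and Lemma 1 applies. ∎

### 5.2 Analytic Kernels

Call a family of kernels *analytic* if each kernel is real-analytic on $(0,\infty)$ and the functions $1,\varphi_1,\dots,\varphi_m$ are linearly independent there. Powers, Gaussians and exponentials are examples. For kernels continuous at $0$, independence is no restriction, because dependent kernels can be discarded without losing information.

**Theorem 5.1.** *Let $k\ge2$ and $\gamma\ge2$. Every summary objective with an analytic family of $m$ kernels fails to recover some $\gamma$-separated $k$-clustering of $(k+1)(m+1)$ Euclidean points with integer weights.*

*Proof.* Regard the intervals as lying on one axis of a Euclidean space of large dimension. Each group of the master consists of $m+1$ points at distance less than $1/4$ from the midpoint of its interval. Choose all the points affinely independent. The layout conditions then hold strictly. Every sufficiently small change to the distances is still Euclidean, since the Gram matrix remains positive definite.

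For every unordered pair of groups, including a group paired with itself, mark $m$ different pairs of distinct points joining them. The derivatives $\varphi'_r$ are linearly independent, so $\det[\varphi'_r(z_l)]_{r,l\le m}$ is a non-zero analytic function on $(0,\infty)^m$. After a small perturbation, it is non-zero at each tuple of marked distances. By the inverse function theorem, the $m$ unweighted kernel averages for a pair of groups can be moved to any sufficiently close values by slightly changing its marked distances. This affects no other pair of groups.

Give each point of $G_t$ weight $M^{T-t}$, for a large integer $M$, and give remote points weight 1. To imitate $\mathcal P_{i,j}$, keep only the first group of each part and spread the weight of the part equally over it. The new weights are integers. The kernel averages for the retained groups are their unweighted averages, which do not depend on $M$.

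As $M\to\infty$, each part of $\mathcal P_{i,j}$ is dominated by its first group. The kernel averages of $\mathcal P_{i,j}$ therefore converge to those of the retained groups. For large $M$, small changes to the marked distances make the two agree exactly, which gives a Euclidean imitation. One value of $M$ serves all the finitely many pairs $(i,j)$, and Lemma 3 applies. ∎

Analyticity cannot simply be dropped. Let $\varphi(z)=\lfloor\log_2z\rfloor$ and $\varphi(0)=0$. With the kernels $\varphi$ and $\varphi^2$, give $\{P,Q\}$ the cost
$$\min_{j\in\mathbb Z}\ \sum_{x\in P,\,y\in Q}w(x)w(y)\big(\varphi(d(x,y))-j\big)\big(\varphi(d(x,y))-j-1\big).$$
In a 4-separated 2-clustering of metric data, the between-cluster distances lie in some interval $[\Delta,3\Delta/2]$, so the cost is zero. Every other 2-clustering separates one pair at distance at most $\Delta/4$ and another at distance at least $\Delta$, so its cost is positive.

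### 5.3 Polynomial Kernels

For polynomial kernels we can bound the weights. Write $p_r(u)=\sum_{l=1}^mu_l^r$. Let $u^*\in(0,1)^m$ list the roots of the monic Chebyshev polynomial $F$ of degree $m$ on $[0,1]$. Recall that $F$ takes the values $\pm2^{1-2m}$ alternately at $m+1$ points of $[0,1]$.

**Lemma 4.** *If $|e_r|\le16^{-m}$ for $1\le r\le m$, then there is $u\in(0,1)^m$ with $p_r(u)=p_r(u^*)+e_r$ for $1\le r\le m$.*

*Proof.* As formal power series,
$$\widetilde F(z):=\prod_l(1-u_l^*z)=\exp\Big(-\sum_{r\ge1}p_r(u^*)z^r/r\Big).$$
Let $\widetilde G$ be the truncation to degree $m$ of $\widetilde F(z)\exp(-\sum_{r\le m}e_rz^r/r)$. The absolute values of the coefficients of $\widetilde G-\widetilde F$ sum to at most
$$2^m\big(\exp(m16^{-m})-1\big)\le2m8^{-m}<2^{1-2m}.$$
So the monic polynomial $G(z)=z^m\widetilde G(1/z)$ differs from $F$ by less than $2^{1-2m}$ on $[0,1]$. It changes sign $m$ times, and hence has roots $u_1,\dots,u_m\in(0,1)$. Then $\widetilde G(z)=\prod_l(1-u_lz)$. Comparing logarithms up to degree $m$ proves the claim. ∎

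**Theorem 5.2.** *There is an absolute constant $c_1$ with the following property. Let $m\ge1$, $k\ge2$, $\gamma\ge2$, and let $n\ge k+\gamma^{c_1m\gamma}$ be an integer. Every objective of degree $m$ fails to recover some $\gamma$-separated $k$-clustering of a metric data set with integer weights of total $n$.*

*Proof.* Let $N=m+1$ and $M=2^{13m}$. Since $T=O(\gamma\log\gamma)$, a suitable $c_1$ ensures that $n\ge k+2NM^T$.

**The metric.** A group with index $t$ and parameters $u,v\in(0,1)^m$ has points $z_0,\dots,z_m$. Their *positions* are $\pi(z_0)=x_t$ and $\pi(z_l)=x_t+\rho_tu_l$. Their distances are
$$d(z_0,z_l)=\rho_t(1+v_l),\qquad d(z_l,z_{l'})=\rho_t\quad(1\le l<l'\le m).$$
A remote group is a single point of weight 1, positioned at the left end of its interval. The distance between points of different groups is the distance between their positions.

This defines a metric. Distances between distinct points of group $t$ lie in $[\rho_t,2\rho_t]$, their positions differ by at most $\rho_t$, and all other groups are at distance at least $\rho_t$. These facts cover every triangle with at least two points in one group. The remaining triangles lie on a line. The layout conditions hold by construction.

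**The master.** Use $u=v=u^*$ in every group. For $t\ge1$, give each point of $G_t$ weight $M^{T-t}$. Give the points of $G_0$ the largest common integer weight that keeps the total at most $n$. This weight is at least $M^T$. Add the remainder, which is less than $N$, to one point of $G_T$.

**Replacing a run by one group.** Let $U=G_i\cup\dots\cup G_j$ with $i<j$. We construct a single group with index $i$ that agrees with $U$ on
$$\sum_yw(y)\pi(y)^r\qquad\text{and}\qquad\sum_{y,y'}w(y)w(y')d(y,y')^r\qquad(0\le r\le m).\tag{2}$$
It keeps the weights of $G_i$, except that $z_0$ also receives the weight of $U\setminus G_i$. This settles $r=0$, and it remains to choose $u$ and $v$.

Rescale the weights so that the points of $G_i$ have weight 1. For $h\ge1$ we then have $w(G_{i+h})\le2NM^{-h}$. If $y\in G_{i+h}$, then $\pi(y)-x_i\le8^h\rho_i$, and the distance from $y$ to any point of $G_i\cup\dots\cup G_{i+h}$ is also at most $8^h\rho_i$. Put
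$$E=\sum_{h\ge1}2N(8^m/M)^h\le4N8^m/M.$$
Since $N\le2^m$, we have $3NE\le16^{-m}$. The added weight $\kappa=w(U\setminus G_i)$ is at most $E\le1$.

For $1\le r\le m$,
$$\sum_{y\in U}w(y)\Big(\frac{\pi(y)-x_i}{\rho_i}\Big)^r=p_r(u^*)+e_r,\qquad|e_r|\le E.$$
The corresponding sum for the new group is $p_r(u)$, so Lemma 4 supplies $u$. Similarly,
$$\sum_{y,y'\in U}w(y)w(y')\Big(\frac{d(y,y')}{\rho_i}-1\Big)^r=(-1)^rN+2p_r(u^*)+e'_r,\qquad|e'_r|\le2(N+1)E.$$
The corresponding sum for the new group is $(-1)^r(N+2\kappa+\kappa^2)+2(1+\kappa)p_r(v)$. The two agree when
$$p_r(v)-p_r(u^*)=\frac{e'_r-(-1)^r(2\kappa+\kappa^2)-2\kappa p_r(u^*)}{2(1+\kappa)}.$$
The right side has absolute value at most $(N+1+\frac32+m)E\le3NE$, so Lemma 4 supplies $v$. Binomial expansion now gives (2).

**The imitations.** Apply this replacement to each part of $\mathcal P_{i,j}$ that contains more than one group. The weights of the parts and the sums within them are preserved. Between two parts, one lies entirely to the left of the other, so $d(y,y')^r=(\pi(y')-\pi(y))^r$. The sums between parts are therefore determined by the position sums in (2), and are preserved as well. We obtain metric imitations with integer weights of total $n$, and Lemma 3 applies. ∎

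## 6 Objectives That Attain the Bound

Throughout this section the data are metric and $m$ is odd. Our objectives first normalize the weights so that $w(X)=1$. For disjoint non-empty sets $P,Q$, define
$$H(P,Q,t)=\sum_{x\in P,\,y\in Q}w(x)w(y)\,(d(x,y)-t)^m.$$
The degree-$m$ summary determines this polynomial in $t$.

Both objectives below are homogeneous in $d$. When analysing a $\gamma$-separated clustering $C$, we may therefore assume that its least between-cluster distance is exactly $\gamma$. All within-cluster distances are then at most 1. We write $w_i=w(C_i)$.

### 6.1 Two Clusters

For two clusters there is a simple objective with moderate constants.

**Theorem 6.1.** *Let $\gamma\ge6$ and $R=m\gamma/2$. Maximizing $\max_{t\ge0}t^RH(P,Q,t)$ over 2-clusterings $\{P,Q\}$ recovers every $\gamma$-separated 2-clustering of imbalance at most $(\gamma/2)^{R-m}$.*

*Proof.* All distances are at most $\gamma+2$. Taking $t=\gamma/2$ shows that the value of $C$ is at least
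$$w_1w_2(\gamma/2)^{R+m}\ge\tfrac12(\gamma/2)^{2m}\ge\tfrac12(\gamma+2)^m.$$
Let $\{P,Q\}\ne C$. Its value is positive and is attained at some $t>0$. There the derivative vanishes, so $RH=mtG$, where $G=\sum_{x\in P,y\in Q}w(x)w(y)(d(x,y)-t)^{m-1}$. Since $m-1$ is even, the terms of $G$ are non-negative and $0<H\le(\gamma+2-t)G$. Thus $mt\le R(\gamma+2-t)$, which gives $t\le\gamma$.

If $t<1$, the value of $\{P,Q\}$ is at most $\frac14(\gamma+2)^m$. If $1\le t\le\gamma$, then pairs separated by $C$ contribute non-negative terms to $H$, and all other pairs contribute non-positive terms. The clustering $\{P,Q\}$ omits a term of the first kind and includes one of the second, and these cannot both be zero. Hence $H(P,Q,t)<H(C_1,C_2,t)$. In both cases $C$ has the larger value. ∎

For $m=1$, this amounts to maximizing $w(P)w(Q)\delta^{\gamma/2+1}$, where $\delta$ is the average distance between $P$ and $Q$. Taking $\gamma=20$ gives the objective mentioned in the introduction. For comparison, $k$-means fails on the points $0,1,21$ with weights $800,800,1$.

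### 6.2 Any Number of Clusters

With more clusters, the between-cluster distances can span many scales. A rival can then inflate its sums by misplacing a few distant points. We counter this with a penalty on within-cluster distances.

Set $L=3200$ and $R=m\gamma/(4L)$. Fix an absolute constant $\gamma_0\ge8L$ such that $\gamma^{3/2}\le\exp(\sqrt\gamma/(20L))$ for all $\gamma\ge\gamma_0$. Let $\alpha(P)$ be the average of $d^m$ over $P\times P$, and define
$$\Pi(P,Q)=w(P)w(Q)\big(\alpha(P)+\alpha(Q)\big),\qquad\Phi(P,Q,t)=H(P,Q,t)-16^m\,\Pi(P,Q),$$
$$V(P,Q)=\max_{t\ge0}t^R\Phi(P,Q,t),\qquad\sigma(C)=\min_{i<j}V(C_i,C_j)^{1/(R+m)}.$$
The maximum exists and is non-negative, because $t^R\Phi$ vanishes at $t=0$ and is negative for large $t$. Our objective is
$$\operatorname{cost}(C)=\sum_i\ \sum_{x,y\in C_i}w(x)w(y)\Big(d(x,y)-\frac{\sigma(C)}2\Big).\tag{3}$$
It has degree $m$.

In the following lemmas, $\gamma\ge\gamma_0$ and $C$ is a $\gamma$-separated $k$-clustering of imbalance at most $\gamma^{R/4}$. We show that $C$ maximizes $\sigma$, and that $\sigma(C)/2$ lies between its within-cluster and between-cluster distances.

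Call $a\in P$ a *medoid* of $P$ if the weighted average of $d(x,a)^m$ over $x\in P$ is at most $\alpha(P)$. By averaging, every non-empty set has a medoid.

**Lemma 5.** *Let $a,b$ be medoids of $P,Q$, and let $D=d(a,b)$. Then*
$$\Phi(P,Q,t)\le w(P)w(Q)\Big(3^m(D-t)_+^m-13^m\big(\alpha(P)+\alpha(Q)\big)\Big),\tag{4}$$
*and $V(P,Q)\le D^{R+m}$.*

*Proof.* We have $d(x,y)-t\le d(x,a)+d(y,b)+(D-t)_+$. Since $m$ is odd,
$$(d(x,y)-t)^m\le3^m\big(d(x,a)^m+d(y,b)^m+(D-t)_+^m\big).$$
Summing and using $16^m-3^m\ge13^m$ gives (4). The function $t^R(D-t)_+^m$ is largest when $D-t=mD/(R+m)\le D/3$, which gives the bound on $V$. ∎

**Lemma 6.** *We have $\sqrt\gamma/4\le\sigma(C)\le\gamma+2$. Moreover, suppose that $C_1,C_2$ attain the minimum defining $\sigma(C)$, and let $\delta$ be the least distance between them. Then*
$$\delta+2\le5\gamma^{3/2}\qquad\text{and}\qquad V(C_1,C_2)\ge w_1w_2(\delta+2)^R\,800^m.\tag{5}$$

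*Proof.* Let $\delta_{ij}\ge\gamma$ be the least distance between $C_i$ and $C_j$. Since $\alpha(C_i),\alpha(C_j)\le1$, for $t\le\delta_{ij}-64$ we have
$$\Phi(C_i,C_j,t)\ge w_iw_j\big((\delta_{ij}-t)^m-2\cdot16^m\big)\ge w_iw_j\Big(\frac{\delta_{ij}-t}2\Big)^m.$$
Taking $t=\delta_{ij}/2$ and using $w_iw_j\ge\gamma^{-R/2}$ gives
$$V(C_i,C_j)^{1/(R+m)}\ge\frac{\delta_{ij}}{4\sqrt\gamma}\ge\frac{\sqrt\gamma}4.$$
Lemma 5, applied to the two closest clusters, gives $\sigma(C)\le\gamma+2$. It follows that $\delta+2\le4\sqrt\gamma(\gamma+2)+2\le5\gamma^{3/2}$.

Taking $t=\delta-L$ instead gives $V(C_1,C_2)\ge w_1w_2(\delta-L)^R\,1600^m$. This proves (5), because
$$\Big(\frac{\delta+2}{\delta-L}\Big)^R\le\exp\Big(\frac{R(L+2)}{\gamma-L}\Big)\le2^m.\qquad∎$$

**Lemma 7.** *Every $k$-clustering $C'$ of the same data satisfies $\sigma(C')\le\sigma(C)$.*

*Proof.* Suppose that $\sigma(C')>\sigma(C)$, and choose a medoid $a_i$ in each $C'_i$. By Lemmas 5 and 6, the medoids are at distance more than 1 from one another. They therefore lie in different clusters of $C$, and we may number them so that $a_i\in C_i$. Call $K_i=C'_i\cap C_i$ the *core* of $C'_i$, and let $\varepsilon_i=w(C'_i\setminus K_i)/w(C'_i)$.

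We first show that $\varepsilon_i<1/2$. Let $D$ be the least distance from $a_i$ to a point outside $C_i$, attained in $C_l$. Then $d(a_i,a_l)\le D+1\le2D$ and $\alpha(C'_i)\ge\varepsilon_iD^m$. Since $V(C'_i,C'_l)>0$, inequality (4) gives $13^m\varepsilon_i<6^m$, as required. In particular, $w(C'_i)\le2w_i$.

Take $C_1,C_2$ and $\delta$ as in Lemma 6, and put $P=C'_1$ and $Q=C'_2$. We obtain a contradiction by showing that $t^R\Phi(P,Q,t)\le V(C_1,C_2)$ for every $t\ge0$. Since $d(a_1,a_2)\le\delta+2$, inequality (4) gives
$$t^R\Phi(P,Q,t)\le w_1w_2\,t^R\big(12(\delta+2-t)_+\big)^m.\tag{6}$$

**Case 1:** $t\ge\delta-64$. The right side of (6) is at most $w_1w_2(\delta+2)^R\,792^m$, and (5) applies.

**Case 2:** $t\le\delta-\gamma$. By (5) and the choice of $\gamma_0$,
$$\Big(\frac t{\delta+2}\Big)^R\le\exp\Big(-\frac{R\gamma}{\delta+2}\Big)\le\exp\Big(-\frac{m\sqrt\gamma}{20L}\Big)\le\gamma^{-3m/2}.$$
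So the right side of (6) is at most $w_1w_2(\delta+2)^R\,60^m$, and (5) applies again.

**Case 3:** $\delta-\gamma\le t\le\delta-64$. It suffices to prove
$$\Phi(P,Q,t)\le\Phi(K_1,K_2,t)\le\Phi(C_1,C_2,t).\tag{7}$$

For the first inequality, let
$$f_i=\sum_{x\in C'_i\setminus K_i}w(x)d(x,a_i)^m,\qquad f=f_1w(Q)+f_2w(P).$$
Consider $(x,y)\in(P\times Q)\setminus(K_1\times K_2)$. The number $z=\max\{d(x,a_1),d(y,a_2)\}$ is at least $\gamma$, and is attained by a point outside its core. Also $d(x,y)-t\le2z+\gamma+2\le4z$. Hence
$$H(P,Q,t)\le H(K_1,K_2,t)+4^mf.$$

On the other hand, each $x\in P\setminus K_1$ is at distance at least $d(x,a_1)/2$ from every point of $K_1$. Therefore
$$w(P)^2\alpha(P)\ge w(K_1)^2\alpha(K_1)+2w(K_1)2^{-m}f_1.$$
Divide by $w(P)$, and use $\varepsilon_1<1/2$ together with $\varepsilon_1w(K_1)\alpha(K_1)\le w(P\setminus K_1)\le\gamma^{-m}f_1$. This yields
$$w(P)\alpha(P)\ge w(K_1)\alpha(K_1)+(2^{-m}-\gamma^{-m})f_1\ge w(K_1)\alpha(K_1)+4^{-m}f_1.$$
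The same holds for $Q$. Thus $\Pi(P,Q)\ge\Pi(K_1,K_2)+4^{-m}f$, and the first inequality of (7) follows.

For the second inequality, put $q_i=w(K_i)$ and
$$\omega=w_1w_2-q_1q_2=w_2(w_1-q_1)+q_1(w_2-q_2).$$
Since $t\le\delta-64$, we have $H(C_1,C_2,t)\ge H(K_1,K_2,t)+64^m\omega$. Distances within $C_1$ are at most 1, so $w_1\alpha(C_1)\le q_1\alpha(K_1)+2(w_1-q_1)$. Multiplying by $w_2$ and using $\alpha(K_1)\le1$ gives
$$w_1w_2\,\alpha(C_1)\le q_1q_2\,\alpha(K_1)+2\omega.$$
By symmetry, $\Pi(C_1,C_2)\le\Pi(K_1,K_2)+4\omega$. As $64^m\ge4\cdot16^m$, this completes the proof of (7). ∎

**Theorem 6.2.** *There are absolute constants $c_2>0$ and $\gamma_0$ with the following property. For every $m\ge1$ and $\gamma\ge\gamma_0$, some objective of degree $m$ recovers, for all $k$, every $\gamma$-separated $k$-clustering of metric data with imbalance at most $\gamma^{c_2m\gamma}$.*

*Proof.* For odd $m$, use (3). By Lemma 6, the threshold $\theta=\sigma(C)/2$ lies strictly between 1 and $\gamma$. So $d(x,y)-\theta$ is negative for pairs within a cluster of $C$, and positive for all other pairs. For any $k$-clustering $C'\ne C$, Lemma 7 gives
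$$\operatorname{cost}(C')\ \ge\ \sum_i\sum_{x,y\in C'_i}w(x)w(y)\big(d(x,y)-\theta\big)\ >\ \operatorname{cost}(C).$$
For even $m$, use the objective of degree $m-1\ge m/2$. In both cases $c_2=1/(32L)$ suffices. ∎

Theorems 5.2 and 6.2 match up to the constant in the exponent, simultaneously in $m$ and $\gamma$. Solving for $\gamma$ gives the following.

**Corollary 1.** *Fix $m\ge1$ and $k\ge2$. The separation at which some objective of degree $m$ recovers all separated $k$-clusterings of metric data with imbalance at most $W$ is $\Theta(\log W/\log\log W)$. For data of $n$ points counted with multiplicity, it is $\Theta(\log n/\log\log n)$.*

## 7 Conclusion

The gap between average-linkage and ratio-cut observed in [1] cannot be closed by choosing a better function of the same sums. For two clusters of at least four points, separation-uniformity is exactly what scale-invariant objectives of degree one require. For any number of clusters, finitely many analytic kernels leave some well-separated clustering vulnerable to reweighting. Average-linkage avoids these bounds because it evaluates the sums on many intermediate sets, whereas an objective sees them only for the clustering being scored.

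Within these limits, the classical objectives can be improved considerably, from a separation polynomial in the imbalance to one that is sublogarithmic. Our constants for general $k$ are large, and we make no claim that the new objectives can be optimized efficiently on arbitrary data. The quantitative lower bound uses general metrics and polynomial kernels. It remains open whether some other fixed analytic family achieves a better rate.
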